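\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mfS}{\mathfrak{S}}
\newcommand{\bg}{\mathfrak{b}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ReLU}{ReLU}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{hyp}[prop]{Hypothesis}
\newtheorem{RQ}[prop]{Question}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\title{A hardness theorem for separating invariants:\\ The cost of removing the bad set}
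\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of evaluating invariant features that separate \emph{all} orbits of real symmetric $n\times n$ matrices under conjugation by permutations. Assuming the hardness of learning parity with noise (LPN) at low noise rates, we prove that no separating set of polynomial invariants of polynomially bounded degree has arithmetic circuits of polynomial size. Under the subexponential form of the assumption, the size is at least $\exp(n^\delta)$. The obstruction is not the difficulty of graph isomorphism: it arises on matrices whose isomorphism is decided by Gaussian elimination. The bound extends to high-dimensional point clouds and to a torus action. For polynomially bounded degree, this gives a conditional negative answer to the question of Garg, Ikenmeyer, Makam, Oliveira, Walter and Wigderson, going back to Mulmuley, of whether separating invariants always have succinct encodings. In contrast, we construct $O(n^2)$ piecewise-linear invariants that separate all orbits with polynomial distortion and are computed by a ReLU network of quasi-polynomial size.
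\end{abstract}

\section{Introduction}\label{sec:intro}

One way to build a symmetry into a machine learning model is to compute a list of continuous invariant features and pass it to an unconstrained network. For a compact group, the resulting model is universal exactly when the features separate orbits. Invariant theory guarantees that polynomial features with this property exist, and that about twice as many as the dimension of the data are enough. It does not say what they cost to evaluate.

Blum-Smith, Huang, Cuturi and Villar \cite{BHCV24} give very cheap features for weighted graphs and point clouds, which separate orbits outside a ``bad set'' of measure zero. Their reason for tolerating a bad set is that a fully separating family would decide graph isomorphism. But graph isomorphism is solvable in quasi-polynomial time \cite{Bab16}, and possibly in polynomial time. So that argument leaves open whether the bad set is really forced on polynomial invariants, and whether other continuous invariants can do better.

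The first of these questions is also a basic one in geometric complexity theory. Mulmuley \cite{Mul17} conjectured that generators of invariant rings can be encoded by small arithmetic circuits. Garg, Ikenmeyer, Makam, Oliveira, Walter and Wigderson \cite{GIM20} refuted this under standard assumptions. Mulmuley had already observed that separating invariants would be enough for his program, and the first open problem of \cite[Section 1.5]{GIM20} asks whether these always have small encodings. Here the method of \cite{GIM20} does not apply. A generating set has to account for the invariants of lowest degree, which may be hard, while a separating set may omit any particular invariant.

We prove a lower bound that applies to every separating set of polynomially bounded degree, with no restriction on the shape or the symmetry of the circuit. It is conditional on a standard cryptographic assumption, namely that random binary linear codes are hard to decode from a small polynomial number of errors (Hypothesis~\ref{hyp:lpn}).

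We fix some notation. Let $\cS(n)$ be the space of real symmetric $n\times n$ matrices, of dimension $N=\binom{n+1}{2}$, with the action
\begin{equation}\label{eq:action}
\pi X=P_\pi XP_\pi^\top,\qquad \pi\in\mfS_n .
\end{equation}
We write $X\cong Y$ for matrices in the same orbit, and put $\dist(X,Y)=\min_\pi\|X-\pi Y\|_\infty$, with the entrywise norm. A family of invariant functions is \emph{separating} if it distinguishes every two distinct orbits. An \emph{arithmetic circuit} builds polynomials from variables and constants by binary sums and products. As in \cite{GIM20}, constants are rational, and the \emph{size} is the number of gates plus the total bit length of the constants. When we explicitly allow real constants, the size is just the number of gates. We write $[n]=\{1,\dots,n\}$.

Our contributions are the following.
\begin{itemize}
\item We prove that any polynomial of polynomially bounded degree whose vanishing on coordinate subspaces detects the consistency of linear equations over $\FF_2$ can be used to attack LPN (Theorem~\ref{thm:detector}). This reduction is unconditional, and it is the main new ingredient.

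\item We deduce that, under the LPN hypothesis, separating polynomial invariants of degree $n^{O(1)}$ for \eqref{eq:action} need circuits of superpolynomial size. Under the subexponential hypothesis they need size $\exp(n^\delta)$, far more than the cost of graph isomorphism (Theorem~\ref{thm:main}). Under the generalized Riemann hypothesis (GRH) the bound also covers real constants, and networks with smooth activations that satisfy a lower H\"older bound (Corollary~\ref{cor:smooth}).

\item We obtain the same bounds for point clouds of growing dimension (Corollary~\ref{cor:clouds}), and for succinct encodings of separating invariants of a torus action whose invariant ring is generated in linear degree (Theorem~\ref{thm:torus}).

\item We show, unconditionally, that a ReLU network of size $\exp((\log n)^{O(1)})$ computes $3N$ invariants for \eqref{eq:action} that have no bad set and have polynomial distortion (Theorem~\ref{thm:relu}). Separating ReLU networks of polynomial size exist if and only if graphs have complete invariants computable by Boolean circuits of polynomial size.
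\end{itemize}

\section{Related work}\label{sec:related}

\textbf{Complexity of invariants.} Some actions have separating invariants with small circuits, for example simultaneous conjugation of matrices \cite{Mul17,FS13}. The closest earlier result to ours is the hardness of \emph{generators} in \cite{GIM20}. As in that paper, we extract terms of low order from a circuit; see also the Newton degenerations of \cite{GMQ16}. For torus actions, B\"urgisser, Do\u{g}an, Makam, Walter and Wigderson \cite{BDMWW21} construct in polynomial time an invariant separating any \emph{given} pair of points with disjoint orbit closures. Theorem~\ref{thm:torus} concerns one circuit that serves all pairs.

\textbf{Invariants of graphs and point clouds.} The invariant ring of weighted graphs is studied in \cite{Thi00}, and the generic separators of \cite{BHCV24} build on that work. Grochow and Urisman \cite{GU26} study polynomials that separate pairs of graphs, and degree bounds for separating invariants of point clouds appear in \cite{HDPD26}. Unconditional lower bounds are known for circuits whose wiring is itself symmetric \cite{DW21,DPS26}. We require only that the output be invariant. To encode parity equations in graphs we use the gadgets of Cai, F\"urer and Immerman \cite{CFI92}.

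\textbf{Learning parity with noise.} LPN is one of the basic assumptions of cryptography \cite{BFKL93}. We use its fixed-weight decision form, which Fischer and Stern \cite{FS96} relate to the search problem of decoding. Our noise rate in dimension $r$ is of order $r^{\varepsilon-1}$. Hardness is assumed in \cite{BLSV18,BLVW19} at the much smaller rate $\log^2r/r$. For a code of constant rate with $\nu=o(r)$ errors, the information set decoding algorithms take time exponential in $\nu$ \cite{CS16}. Playing a hidden sparse word against a hidden sparse dual word, as we do in Section~\ref{sec:planted}, is an idea from Alekhnovich's cryptosystem \cite{Ale03}.

\textbf{Non-polynomial separating invariants.} Sorting \cite{BHS22} and max filtering \cite{CIMP22} give piecewise-linear separating invariants, and generic projection reduces their number \cite{DG24}. For \eqref{eq:action}, evaluating a max filter is a quadratic assignment problem. The universal invariant networks of \cite{MFSL19,KP19} use tensors of unbounded order. Canonical forms can be computed in quasi-polynomial time \cite{Bab19}, but canonicalization is in general discontinuous \cite{DLS24}. Section~\ref{sec:relu} obtains continuous features from canonical forms. It uses the decomposition of a vector into a chain of level sets, familiar from \cite{Lov83,GS84}, and the sensing matrices of \cite{DeV07}.

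\section{A hardness theorem for polynomials that detect inconsistency}\label{sec:detector}

We begin with the assumption. Let $G\in\FF_2^{3r\times r}$, $\zeta\in\FF_2^r$ and $b\in\FF_2^{3r}$ be uniformly random, and let $\eta\in\FF_2^{3r}$ be uniformly random of Hamming weight $\nu$, all independent. Let $\dec(r,\nu)$ be the least $B$ for which some Boolean circuit with at most $B$ gates has acceptance probabilities on
\[
(G,\;G\zeta+\eta)\qquad\text{and}\qquad (G,\;b)
\]
that differ by at least $1/B$.

\begin{hyp}[Low-noise LPN]\label{hyp:lpn}
For every fixed $\varepsilon\in(0,1/2)$, we have $\dec(r,\lceil r^\varepsilon\rceil)=r^{\omega(1)}$.
\end{hyp}

The \emph{subexponential form} of the hypothesis says that for every such $\varepsilon$ there is $\delta>0$ with $\dec(r,\lceil r^\varepsilon\rceil)\ge\exp(r^\delta)$ for all large $r$.

Next we define a system $\cE_k$ of $2k^2+2k+1$ linear equations over $\FF_2$. Its $k^2+2k$ unknowns are $x_j$ for $j\in[k]$, and $z_{i,j}$ for $i\in[k]$ and $0\le j\le k$. It consists of the equation $x_1=1$ together with, for each \emph{slot} $i\in[k]$, the equations
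\begin{equation}\label{eq:system}
z_{i,0}=0,\qquad z_{i,k}=0,\qquad z_{i,j}+z_{i,j-1}+\beta x_j=0\quad(j\in[k],\ \beta\in\FF_2).
\end{equation}
For $a\in\FF_2^k$, let $\cE(i,a)$ consist of the first two equations of slot $i$ and, for each $j$, the one with $\beta=a_j$. Given $x$, these can be solved for the $z_{i,j}$ if and only if $\langle a,x\rangle=0$.

Let $P$ be a real polynomial with one variable $y_E$ for each $E\in\cE_k$. For $S\subset\cE_k$, let $P|_S$ be obtained by setting $y_E=0$ for all $E\notin S$. We call $P$ a \emph{detector} if, for every $S\subset\cE_k$,
\[
P|_S\text{ is the zero polynomial}\iff\text{the equations in $S$ have a common solution.}
\]

\begin{theorem}\label{thm:detector}
There is an absolute constant $c$ with the following property. Fix an integer $C\ge1$, let $k$ be sufficiently large in terms of $C$, and put $r=\lfloor k^{1/3}\rfloor$ and $\nu=\lceil r^{1/(32C)}\rceil$. If a detector for $\cE_k$ of degree at most $k^C$ has an arithmetic circuit of size $s$, then
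\[
\dec(r,\nu)\le (sk^C)^c .
\]
Under GRH, the same holds for circuits with real constants.
\end{theorem}

Here is the idea. The circuit lets us compute the order to which $P|_S$ vanishes when some of its variables tend to zero. We know almost nothing about these orders, but they are monotone, superadditive, and bounded by the degree. If decoding is hard, a random system is indistinguishable from one that hides a small inconsistent subsystem, and also from one that hides many disjoint small sets whose removal restores consistency. The first description bounds the order from above, and the second splits it into many parts. Passing to one part divides the order by $r^{1/4}$, while the system grows only by a factor of about $\nu$. After a bounded number of rounds, an order that must be at least $1$ has fallen below $1$.

For the rest of this section, fix $P$ as in the theorem, and set
\[
D=k^C,\qquad L=16C,\qquad m=3r,\qquad \gamma=\lfloor r^{1/3}\rfloor,\qquad K=\gamma\nu,\qquad \rho=r+K .
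\]
Since $\nu\le2r^{1/(2L)}$, for large $k$ we have
\begin{equation}\label{eq:params}
\nu\ge2,\qquad K^2\nu^2\le r,\qquad 2m\nu^L\le k,\qquad 2r(L+1)\le k,\qquad (\gamma/4)^L\ge r^{4C}>D,\qquad 12D\le2^{r/2}.
\end{equation}
In particular, $K\le r/2$.

\subsection{Orders of vanishing}

For $S'\subset S\subset\cE_k$, let $\ord(S,S')$ be the least total degree, in the variables $y_E$ with $E\in S'$, of a monomial of $P|_S$. Put $\ord(S,S')=0$ if $P|_S=0$.

\begin{lemma}\label{lem:compute}
The function $\ord$ is computed by a Boolean circuit of size $(skD)^{O(1)}$. Under GRH, this remains true if the circuit for $P$ has real constants.
\end{lemma}

The proof, by reduction modulo a prime, is in the Appendix. This is the only place where the circuit for $P$ is used.

We now average $\ord$ to make it independent of coordinates. A \emph{configuration} $(V,\tau,Z,A)$ consists of an $\FF_2$-vector space $V$ of dimension at most $k$, a nonzero \emph{target} $\tau\in V$, and two lists $Z,A$ of vectors in $V$ with at most $k$ entries in total. Repetitions are allowed, and $\cup$ denotes concatenation of lists. A \emph{placement} consists of an injective linear map $\iota:V\to\FF_2^k$ with $\iota(\tau)=e_1$, and an injective assignment $v\mapsto i(v)$ of slots to the entries of $Z\cup A$. It determines the sets
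\[
S=\{x_1=1\}\cup\bigcup_{v\in Z\cup A}\cE(i(v),\iota(v)),\qquad S'=\bigcup_{v\in A}\cE(i(v),\iota(v)).
\]
Let $T(V,\tau,Z,A)\in[0,D]$ be the mean of $\ord(S,S')$ over all placements. We write $T(Z,A)$ when $V$ and $\tau$ are understood.

\begin{lemma}\label{lem:T}
The function $T$ on configurations has the following properties.
\begin{enumerate}
\item[(a)] It is unchanged by reordering the lists, and by applying an injective linear map to $\tau$, $Z$ and $A$.
\item[(b)] If $\tau\in\spn(Z\cup A)$ and $\tau\notin\spn Z$, then $T(Z,A)\ge1$.
\item[(c)] If $\tau\in\spn(Z\cup A)$, then $T(Z,A\cup A')\le T(Z,A)$.
\item[(d)] If $A_1,\dots,A_q$ are disjoint sublists of $A$, then $T(Z,A)\ge\sum_{j=1}^q T(Z\cup(A\setminus A_j),A_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The stabilizer $\Gamma$ of $e_1$ in $\mathrm{GL}_k(\FF_2)$ acts transitively on the admissible maps $\iota$. Hence a uniformly random $\iota$ restricts to a uniformly random one on any subspace containing $\tau$. Likewise, a uniformly random assignment of slots restricts to a uniformly random one on any sublist, in any order. This gives (a), and lets us prove the other parts one placement at a time.

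The set $S$ is consistent if and only if some $x$ with $\langle e_1,x\rangle=1$ is orthogonal to all the $\iota(v)$. So $P|_S\ne0$ if and only if $\tau\in\spn(Z\cup A)$, and similarly $P|_{S\setminus S'}\ne0$ if and only if $\tau\in\spn Z$. In (b), therefore, $P|_S$ is nonzero and each of its monomials involves a variable from $S'$.

In (c), a monomial attaining $\ord(S,S')$ exists. It is still present after the equations of $A'$ are added, and it involves none of their variables.

In (d), all the terms have the same set $S$. If $P|_S=0$ they all vanish. Otherwise, take a monomial attaining $\ord(S,S')$. Its degree in the variables that come from $A_j$ is at least the $j$th order on the right, and these sets of variables are disjoint subsets of $S'$.
\end{proof}

\subsection{Two planted distributions}\label{sec:planted}

Consider pairs $(w,\sigma)$, where $w\in\FF_2^{m\times\rho}$ has rows $w_1,\dots,w_m$, and $\sigma\in\FF_2^\rho$ is a row vector. Put $\sigma_0=(0,\mathbf 1)\in\FF_2^r\oplus\FF_2^K$, where $\mathbf 1$ denotes an all-ones vector. We define two distributions. In each of them the random choices are independent.
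\begin{description}
\item[$\mathcal P$:] The matrix $w$ is uniform and $\sigma=\eta^\top w$, where $\eta\in\FF_2^m$ is uniform of weight $\nu$.
\item[$\mathcal Q$:] We have $\sigma=\sigma_0$ and $w=[\,G\mid GR+H\,]$, where $G\in\FF_2^{m\times r}$ and $R\in\FF_2^{r\times K}$ are uniform, and each column of $H\in\FF_2^{m\times K}$ is uniform of weight $\nu$.
\end{description}

\begin{lemma}\label{lem:planted}
There is an absolute constant $c_0$ for which the following holds. Let $\phi(w,\sigma)$ be the probability that a circuit drawn from some distribution on Boolean circuits with at most $B_0$ gates accepts $(w,\sigma)$. Suppose that $\phi(wg,\sigma g)=\phi(w,\sigma)$ for all $g\in\mathrm{GL}_\rho(\FF_2)$. If $B$ is an integer with $\dec(r,\nu)>B\ge B_0+r^{c_0}$, then
\[
|\EE_{\mathcal P}\,\phi-\EE_{\mathcal Q}\,\phi|\le\frac{K+1}{B}+3\cdot2^{-r/2}.
\]
\end{lemma}

\begin{proof}
By averaging, a random circuit with at most $B$ gates also has advantage less than $1/B$ in the problem defining $\dec(r,\nu)$. Let $\mathcal U$ be the uniform distribution on pairs $(w,\sigma)$.

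Given an instance $(G,b)$ of that problem, choose the $\rho$ columns of $w$ independently and uniformly from $\{v\in\FF_2^m:v^\top G=0\}$, and put $\sigma=b^\top w$. This takes $r^{O(1)}$ gates. The space has dimension at least $2r$, so $w$ has rank $\rho$ except with probability at most $2^{\rho-2r}\le2^{-r/2}$. The law of $w$ is invariant under $\mathrm{GL}_m(\FF_2)$, so conditionally on having rank $\rho$ it is uniform among such matrices. If $b=G\zeta+\eta$, then $\sigma=\eta^\top w$ with $\eta$ independent of $w$. If $b$ is uniform, then $\sigma$ is uniform given any $w$ of rank $\rho$. In the two cases, $(w,\sigma)$ is thus within total variation distance $2^{-r/2}$ of $\mathcal P$ and of $\mathcal U$, respectively. Hence
\[
|\EE_{\mathcal P}\,\phi-\EE_{\mathcal U}\,\phi|\le 1/B+2\cdot2^{-r/2}.
\]

By invariance, the mean of $\phi(w,\sigma)$ over uniform $w$ is the same for all $\sigma\neq0$. So fixing $\sigma=\sigma_0$ changes $\EE_{\mathcal U}\,\phi$ by at most $2^{-\rho}$. Finally, write $G$ for the first $r$ columns of $w$, and replace the last $K$ columns one at a time by independent vectors of the form $G\zeta+\eta$. At each step the other columns can be generated from $G$ with $r^{O(1)}$ gates, so the mean of $\phi$ changes by at most $1/B$. After $K$ steps we reach $\mathcal Q$.
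\end{proof}

\subsection{The descent}

Each round of the argument leaves behind some equations, on which the order may depend in an arbitrary way. The following notion keeps track of them. For $0\le\ell\le L$, a \emph{background of level $\ell$} is a tuple $\bg=(V_0,\tau_0,Z,\mu)$, where
\begin{itemize}
\item $V_0$ is an $\FF_2$-vector space of dimension at most $2r\ell$, and $\tau_0\in V_0$;
\item $Z$ is a list of at most $m\sum_{j=0}^{\ell-1}\nu^j$ vectors that spans $V_0$;
\item $\mu$ is a probability distribution on $\nu^\ell$-tuples of vectors in $V_0$.
\end{itemize}
Let $W$ be an $\FF_2$-vector space of dimension at most $2r$, let $\sigma\in W$ be nonzero, and let $w=(w_1,\dots,w_q)$ be a list in $W$ with $q\le m$. Draw tuples $u^1,\dots,u^q$ independently from $\mu$. The \emph{bundle} of $w_i$ is the list of the $\nu^\ell$ vectors $(u^i_a,w_i)\in V_0\oplus W$, $a\in[\nu^\ell]$. Let $A$ be the concatenation of the $q$ bundles, and define
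\[
T_\bg(w,\sigma)=\EE_{u^1,\dots,u^q}\;T\big(V_0\oplus W,\ (\tau_0,\sigma),\ Z,\ A\big).
\]
The dimension here is at most $2r(L+1)$ and the number of entries is at most $2m\nu^L$, so these are configurations by \eqref{eq:params}. We also put $T_\bg(w,0)=0$. The \emph{value} of $\bg$ is obtained by taking $W=\FF_2^\nu$ with its standard basis:
\[
\val(\bg)=T_\bg\big((e_1,\dots,e_\nu),\mathbf 1\big).
\]
Because $Z$ spans $V_0$, the target $(\tau_0,\sigma)$ lies in $\spn(Z\cup A)$ exactly when $\sigma\in\spn w$, and it never lies in $\spn Z$. Lemma~\ref{lem:T}(b) therefore gives
\begin{equation}\label{eq:range}
1\le\val(\bg)\le D .
\end{equation}
Let $v_\ell$ be the infimum of the values of the backgrounds of level $\ell$. There are such backgrounds at every level, for example with $V_0=0$.

\begin{lemma}\label{lem:descent}
For every background $\bg$ of level $\ell<L$,
\[
\EE_{\mathcal P}\,T_\bg\le\val(\bg)+\frac12\qquad\text{and}\qquad \EE_{\mathcal Q}\,T_\bg\ge\frac\gamma2\,v_{\ell+1}.
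\]
\end{lemma}

\begin{proof}
Under $\mathcal P$, the $\nu$ rows indexed by the support of $\eta$ sum to $\sigma$. They are linearly independent except with probability at most $2^{\nu-\rho}\le2^{-r}$. When they are independent, these rows and $\sigma$ are the images of $e_1,\dots,e_\nu$ and $\mathbf 1$ under an injective linear map. Parts (a) and (c) of Lemma~\ref{lem:T} then give $T_\bg(w,\sigma)\le\val(\bg)$. Since $D2^{-r}\le1/2$, the first inequality follows.

We turn to $\mathcal Q$. The automorphism $(a,a')\mapsto(a,a'+aR)$ of $\FF_2^r\oplus\FF_2^K$ fixes $\sigma_0$, so by Lemma~\ref{lem:T}(a) we may take $w=[\,G\mid H\,]$. Let $U_1,\dots,U_K\subset[m]$ be the supports of the columns of $H$, and let $G_i$ be the rows of $G$. Let $\Omega$ be the event that
\begin{enumerate}
\item[(i)] the sets $U_1,\dots,U_K$ are pairwise disjoint, and
\item[(ii)] the rows $G_i$ with $i\notin U_1\cup\dots\cup U_K$ span $\FF_2^r$.
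\end{enumerate}
Condition (i) fails with probability at most $\binom K2\nu^2/m\le1/6$. Condition (ii) concerns at least $m-K\nu\ge2r$ uniform vectors, so it fails with probability at most $2^{-r}$. Thus $\Pr(\Omega)\ge1/2$.

Partition $[K]$ into $\gamma$ fixed blocks of size $\nu$. For a block $I$, put $U_I=\bigcup_{j\in I}U_j$, let $A_I$ consist of the bundles of the rows indexed by $U_I$, and put $Z_I=Z\cup(A\setminus A_I)$. On $\Omega$ the sublists $A_I$ are disjoint. By Lemma~\ref{lem:T}(d) and the nonnegativity of $T$,
\begin{equation}\label{eq:split}
\EE_{\mathcal Q}\,T_\bg\ \ge\ \sum_I\EE\big[1_\Omega\,T(Z_I,A_I)\big].
\end{equation}

Fix a block $I$. Condition on $H$, and on $G_i$ and $u^i$ for all $i\notin U_I$. These data determine $Z_I$ and determine whether $\Omega$ occurs; suppose that it does. Write the ambient space as
\[
V_0\oplus\FF_2^r\oplus\FF_2^K=V_0'\oplus\FF_2^I,\qquad V_0'=V_0\oplus\FF_2^r\oplus\FF_2^{[K]\setminus I}.
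\]
The target becomes $(\tau_0',\mathbf 1)$, where $\tau_0'=(\tau_0,0,\mathbf 1)$. The list $Z_I$ lies in $V_0'$, because the rows outside $U_I$ have no component in $\FF_2^I$. It also spans $V_0'$. Indeed, $Z$ spans $V_0$; modulo $V_0$, the rows in (ii) span $\FF_2^r$; and for $j\notin I$, any row indexed by $U_j$ equals $e_j$ modulo $\FF_2^r$, by (i).

Let $\mu'$ be the law of the $\nu^{\ell+1}$-tuple
\[
\big((\tilde u^i_a,\tilde G_i,0)\big)_{i\in[\nu],\,a\in[\nu^\ell]}
\]
of vectors in $V_0'$, where the $\tilde u^i$ have law $\mu$, the $\tilde G_i$ are uniform in $\FF_2^r$, and all are independent. We have $\dim V_0'\le2r(\ell+1)$ and $|Z_I|\le|Z|+m\nu^\ell$. So $\bg'=(V_0',\tau_0',Z_I,\mu')$ is a background of level $\ell+1$.

The pairs $(G_i,u^i)$ with $i\in U_I$ are unaffected by the conditioning. For each $j\in I$, the $\nu$ bundles indexed by $U_j$ therefore form together a list whose $\FF_2^I$-components all equal $e_j$, and whose $V_0'$-components have law $\mu'$. These lists are independent for different $j$. In other words, $A_I$ is distributed as the concatenation of the $\bg'$-bundles of the standard basis of $\FF_2^I$. The conditional mean of $T(Z_I,A_I)$ is thus exactly $\val(\bg')$, which is at least $v_{\ell+1}$. Hence each of the $\gamma$ terms in \eqref{eq:split} is at least $v_{\ell+1}/2$.
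\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detector}]
Let $\bg$ be a background of level $\ell<L$. We claim that Lemma~\ref{lem:planted} applies to $\phi=T_\bg/D$, with a bound $B_0=(skD)^{O(1)}$ that does not depend on $\bg$. The invariance of $\phi$ is Lemma~\ref{lem:T}(a).

To obtain the random circuit, identify $V_0\oplus\FF_2^\rho$ with a coordinate subspace of $\FF_2^k$. Draw the tuples $u^1,\dots,u^m$, a uniform element $g$ of the stabilizer $\Gamma$ of $e_1$, a uniform assignment of slots, and a uniform threshold $\theta\in[D]$, and hard-wire all of them. In particular, $\mu$ need not be efficiently samplable. On input $(w,\sigma)$ the circuit rejects if $\sigma=0$. Otherwise it finds, by Gaussian elimination, an invertible matrix taking $(\tau_0,\sigma)$ to $e_1$, and follows it by $g$. This gives a uniformly random placement. The circuit forms $S$ and $S'$, and uses Lemma~\ref{lem:compute} to accept exactly when $\ord(S,S')\ge\theta$. Its acceptance probability is $T_\bg(w,\sigma)/D$, which proves the claim.

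Put $B=B_0+\lceil r^{c_0}\rceil+4D(K+1)$, so that $B\le(sk^C)^c$ for an absolute constant $c$. Suppose that $\dec(r,\nu)>B$. By Lemma~\ref{lem:planted} and \eqref{eq:params},
\[
|\EE_{\mathcal P}\,T_\bg-\EE_{\mathcal Q}\,T_\bg|\le\frac14+\frac14 .
\]
Lemma~\ref{lem:descent} and \eqref{eq:range} now give
\[
\frac\gamma2\,v_{\ell+1}\le\val(\bg)+1\le2\val(\bg).
\]
Taking the infimum over $\bg$ yields $v_{\ell+1}\le(4/\gamma)v_\ell$ for every $\ell<L$. Therefore
\[
1\le v_L\le(4/\gamma)^Lv_0\le(4/\gamma)^LD<1,
\]
a contradiction.
\end{proof}

\section{Polynomial invariants of symmetric matrices}\label{sec:matrices}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix an integer $C\ge1$. Let $s(n)$ be the least size of an arithmetic circuit whose outputs are polynomials of degree at most $n^C$ forming a separating set of invariants for the action of $\mfS_n$ on $\cS(n)$.
\begin{enumerate}
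\item Under Hypothesis~\ref{hyp:lpn}, $s(n)=n^{\omega(1)}$.
\item Under its subexponential form, there is $\delta>0$ such that $s(n)\ge\exp(n^\delta)$ for all large $n$.
\end{enumerate}
Under GRH, both statements also hold for circuits with real constants.
\end{theorem}

\begin{rem}
The degree bound leaves room for complete systems of invariants. By G\"obel's theorem \cite{Gob95}, orbit sums of monomials of degree at most $\max\{N,\binom N2\}\le n^4$ generate the whole invariant ring. The number of outputs is not restricted.
\end{rem}

\begin{rem}
An unconditional version for real constants would imply $\mathsf{VP}\ne\mathsf{VNP}$ over $\RR$. Indeed, the polynomials
\[
\sum_{\pi\in\mfS_n}\ \prod_{i\le j}\ \sum_{a=0}^{N^2}w_{ija}X_{\pi(i)\pi(j)}^a
\]
form a family in $\mathsf{VNP}$. Their coefficients with respect to $w$ include generators of the invariant ring, so $2N+1$ generic values of $w$ give a separating set \cite{DG24}.
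\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lfloor\sqrt{n/26}\rfloor$. We define matrices $X(y),Y(y)\in\cS(n)$ that depend affinely on $y\in\RR^{\cE_k}$, following \cite{CFI92}. Write each equation $E\in\cE_k$ as $\sum_{v\in V_E}v=b_E$, where $V_E$ is a set of one, two or three unknowns.

The weighted graph $X(y)$ has two nodes $(v,0),(v,1)$ for each unknown $v$. For each equation $E$, it has a node $(E,\alpha)$ for each $\alpha\in\FF_2^{V_E}$ whose coordinates sum to $b_E$. For every $v\in V_E$, the node $(E,\alpha)$ is joined to $(v,\alpha_v)$ by an edge of weight $y_E$. All other off-diagonal entries are zero. Number the unknowns and the equations by distinct integers $1,2,\dots$, and put the number of $v$ or of $E$ on the diagonal at each of its nodes. So far there are at most $2(k^2+2k)+4(2k^2+2k+1)\le26k^2$ nodes, and we pad with zero rows and columns to reach size $n$. The graph $Y(y)$ is defined in the same way with every $b_E$ replaced by $0$. Fix an ordering of the nodes of each graph. We claim that
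\begin{equation}\label{eq:cfi}
X(y)\cong Y(y)\iff\{E:y_E\ne0\}\text{ is consistent.}
\end{equation}

If $\xi$ solves these equations, map $(v,\beta)$ to $(v,\beta+\xi_v)$, and map $(E,\alpha)$ to $(E,\alpha+\xi|_{V_E})$ whenever $y_E\ne0$. The remaining nodes are isolated, and can be matched according to their diagonal entries. This is an isomorphism from $Y(y)$ to $X(y)$. Conversely, such an isomorphism preserves the diagonal, so it maps $(v,0)$ to $(v,\xi_v)$ for some $\xi$. If $y_E\ne0$, it maps $(E,0)$ to a node $(E,\alpha)$ adjacent to $(v,\xi_v)$ for all $v\in V_E$. Thus $\alpha=\xi|_{V_E}$, and $\xi$ satisfies $E$. This proves \eqref{eq:cfi}.

Let $f_1,\dots,f_q$ be separating invariants of degree at most $n^C$, computed by a circuit of size $s$, and put
\[
P(y)=\sum_{i=1}^q\big(f_i(X(y))-f_i(Y(y))\big)^2 .
\]
If $S$ is consistent, then so are its subsets, and $P$ vanishes at every $y$ supported on $S$. If $S$ is inconsistent, then $P$ is positive at the indicator vector of $S$. So $P$ is a detector. Its degree is at most $2n^C\le k^{3C}$ for large $n$, and it has a circuit of size $O(s)+n^{O(1)}$. Theorem~\ref{thm:detector} gives
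\[
\dec\big(r,\lceil r^{1/(96C)}\rceil\big)\le(sn^C)^{O(1)},\qquad r=\Theta(n^{1/6}),
\]
and all the assertions follow.
\end{proof}

\begin{rem}
By \eqref{eq:cfi}, isomorphism of $X(y)$ and $Y(y)$ is decided by Gaussian elimination. A polynomial-time algorithm for graph isomorphism would therefore have no effect on the argument.
\end{rem}

Smooth activation functions do not offer a stable way around the theorem. By a \emph{smooth network} we mean an arithmetic circuit with real constants that may also have gates applying $C^\infty$ functions $\RR\to\RR$.

\begin{corollary}\label{cor:smooth}
Assume GRH and fix an integer $C\ge1$. The two lower bounds of Theorem~\ref{thm:main} apply to the size of any smooth network computing an invariant map $F:\cS(n)\to\RR^q$ that satisfies
\[
\|F(X)-F(Y)\|\ge\alpha\,\dist(X,Y)^{n^C}
\]
for some $\alpha>0$ and all $X,Y$ in some neighborhood of $0$. Both $\alpha$ and the neighborhood may depend on $n$.
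\end{corollary}

\begin{proof}
Put $D=n^C$, and expand $F(tX)=\sum_{j=0}^Dt^jF_j(X)+O(t^{D+1})$ as $t\to0$. Each $F_j$ is an invariant polynomial map, homogeneous of degree $j$. If $F_j(X)=F_j(Y)$ for all $j\le D$, then $\alpha|t|^D\dist(X,Y)^D=O(|t|^{D+1})$, so $X\cong Y$. Hence the $F_j$ are separating. To compute them, carry power series modulo $t^{D+1}$ through the network. The constant term at each gate does not depend on $X$, so a smooth gate amounts to substitution into a fixed Taylor polynomial. This costs $D^{O(1)}$ arithmetic gates for each gate of the network, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Polynomial invariants of point clouds and torus actions}\label{sec:other}

A point cloud is a matrix in $\RR^{d\times n}$, on which $\mathrm O(d)$ acts by left multiplication and $\mfS_n$ acts by permuting the columns.

\begin{corollary}\label{cor:clouds}
Let $n=2d+\binom{d+1}2$. The lower bounds of Theorem~\ref{thm:main} hold for separating polynomial invariants of degree at most $n^C$ for the action of $\mathrm O(d)\times\mfS_n$ on $\RR^{d\times n}$.
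\end{corollary}

\begin{proof}
For $X\in\cS(d)$, let $V(X)$ consist of two copies of each $e_i$, together with the points $X_{ij}(e_i+e_j)$ for $i\le j$. As multisets, $P_\pi V(X)=V(\pi X)$. The vectors $e_i+e_j$ span distinct lines. So the multiset $V(X)$ determines $X$, and its nonzero points of multiplicity at least two are exactly $e_1,\dots,e_d$. An orthogonal map taking $V(X)$ to $V(Y)$ is therefore some $P_\pi$, and then $\pi X=Y$. Thus composition with the affine map $V$ turns separating invariants of point clouds into separating invariants on $\cS(d)$, of degree at most $d^{2C}$ for large $d$.
\end{proof}

We next treat the setting of \cite{GIM20}, where a connected reductive group acts on a complex vector space. There a set of invariants is called separating if it distinguishes any two points that some invariant polynomial distinguishes. A \emph{succinct encoding} of such a set is a circuit $F(p,w)$, with auxiliary variables $w$, whose specializations $F(\cdot,w)$ at complex values of $w$ are invariant and form a separating set \cite[Problem 1.14]{GIM20}.

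Let $\mathbb T_k$ be the complex torus with one coordinate $t_v$ for each unknown $v$ of $\cE_k$. It acts on the space of dimension $O(k^2)$ with coordinates $y_E$ and $a_v$ by
\begin{equation}\label{eq:torus}
y_E\mapsto y_E\prod_{v\in V_E}t_v,\qquad a_v\mapsto t_v^{-2}a_v .
\end{equation}

\begin{theorem}\label{thm:torus}
The invariant ring of \eqref{eq:torus} is generated in degree $O(k^2)$. Under Hypothesis~\ref{hyp:lpn}, for every fixed $C$, any succinct encoding of a separating set of invariants of degree at most $k^C$ has size $k^{\omega(1)}$. Under the subexponential form, its size is at least $\exp(k^\delta)$ for some $\delta>0$ and all large $k$. The degree in the auxiliary variables is not restricted.
\end{theorem}

\begin{proof}
The invariants are spanned by the monomials $y^\beta a^\alpha$ with $\sum_{E:v\in V_E}\beta_E=2\alpha_v$ for all $v$. Each of these is a product of invariants $y_E^2\prod_{v\in V_E}a_v$ and one invariant monomial with all $\beta_E\le1$. This gives the degree bound.

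For a vector $y$, let $y'$ be obtained by negating the coordinate of the equation $x_1=1$. If $\xi$ solves the equations in the support of $y$, then $t_v=(-1)^{\xi_v}$ takes $(y,\mathbf 1)$ to $(y',\mathbf 1)$. If these equations are inconsistent, some subset of them sums to $0=1$. That subset contains $x_1=1$ and uses every unknown an even number of times. Its indicator vector $\beta$ thus defines an invariant monomial with opposite nonzero values at $(y,\mathbf 1)$ and $(y',\mathbf 1)$.

Given an encoding $F$ of size $s$, put $Q(y,w)=F(y,\mathbf 1,w)-F(y',\mathbf 1,w)$. By the previous paragraph, $Q|_S$ is the zero polynomial exactly when $S$ is consistent. As a polynomial in $y$, it has degree at most $k^C$, hence at most $(k^C+1)^{|\cE_k|}$ nonzero coefficients. Each of them has degree at most $2^s$ in $w$. Their product is therefore nonzero at some integer point $w_0$ whose coordinates have $O(s+Ck^2\log k)$ bits. Then $Q(y,w_0)$ is a detector with a circuit of size polynomial in $s$ and $k$, and Theorem~\ref{thm:detector} completes the proof.
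\end{proof}

\section{Removing the bad set with piecewise-linear invariants}\label{sec:relu}

The obstruction above is specific to the class of features. In this section we show that, for ReLU networks, separating all real symmetric matrices costs essentially as much as the corresponding discrete problem.

Let $n\ge2$, and identify $\cS(n)$ with $\RR^N$, so that $\mfS_n$ permutes coordinates. A \emph{coloring} is an element of $\{0,\dots,N-1\}^N$. Let $\kappa(n)$ be the least size of a Boolean circuit that computes a \emph{complete invariant} of colorings, meaning that two colorings have the same output exactly when they lie in the same orbit. By the standard polynomial-time encoding of colored graphs as simple graphs, and Babai's quasi-polynomial canonical form for graphs \cite{Bab19},
\[
\kappa(n)\le\exp\big((\log n)^{O(1)}\big).
\]

\begin{theorem}\label{thm:relu}
There is an absolute constant $c$ such that, for every $n\ge2$, some ReLU network of size at most $n^c\kappa(n)$, with integer weights of magnitude at most $n^c$, computes an invariant map $\Phi:\cS(n)\to\RR^{3N}$ satisfying
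\[
n^{-c}\dist(X,Y)\le\|\Phi(X)-\Phi(Y)\|_\infty\le n^c\dist(X,Y)\qquad\text{for all }X,Y\in\cS(n).
\]
\end{theorem}

\begin{rem}
The map $\Phi$ embeds $\cS(n)/\mfS_n$ as a closed subset of $\RR^{3N}$. By Tietze's theorem, every continuous invariant function is $\psi\circ\Phi$ for a continuous $\psi$. It is thus approximated on compact sets by multi-layer perceptrons applied to $\Phi$ \cite{Cyb89}, with no exceptional set. For point clouds in any dimension, $V\mapsto\Phi(V^\top V)$ is continuous and separating.
\end{rem}

\begin{rem}
Conversely, a separating ReLU network with rational weights can be evaluated on adjacency matrices by a Boolean circuit of size polynomial in its bit length. Hence such networks of polynomial size exist if and only if simple graphs have a complete invariant with Boolean circuits of polynomial size.
\end{rem}

For $x\in\RR^N$, let $x_{(1)}\ge\dots\ge x_{(N)}$ be its sorted coordinates, and let $g_j(x)=x_{(j)}-x_{(j+1)}$ for $j\in[N-1]$. When $g_j(x)>0$, let $S_j(x)$ be the set of positions of the $j$ largest coordinates. Then
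\begin{equation}\label{eq:layers}
x=x_{(N)}\mathbf 1+\sum_{j:\,g_j(x)>0}g_j(x)\,1_{S_j(x)} .
\end{equation}
For $t\ge0$, put $J_t(x)=\{j:g_j(x)>t\}$, and define the coloring $\chi_t(x)=\sum_{j\in J_t(x)}1_{S_j(x)}$. This coloring determines the sets $S_j(x)$ with $j\in J_t(x)$, and its orbit determines the set $J_t(x)$ of their sizes. For each orbit $\mathcal O\ne\{0\}$ of colorings, let $\omega_x(\mathcal O)$ be the Lebesgue measure of $\{t\ge0:\chi_t(x)\in\mathcal O\}$. The vector $\omega_x$ is an invariant of $x$, and has fewer than $N$ nonzero entries.

\begin{lemma}\label{lem:measure}
For all $x,y\in\RR^N$,
\[
\|\omega_x-\omega_y\|_1\le4N\dist(x,y)\qquad\text{and}\qquad\dist(x,y)\le|x_{(N)}-y_{(N)}|+N^2\|\omega_x-\omega_y\|_1 .
\]
\end{lemma}

\begin{proof}
For the first inequality, relabel $y$ so that $\|x-y\|_\infty=\dist(x,y)=:\delta$. Then $|g_j(x)-g_j(y)|\le2\delta$, so $J_t(x)=J_t(y)$ outside a set of $t$ of measure at most $2\delta(N-1)$. Also, $S_j(x)=S_j(y)$ whenever $g_j(x)>2\delta$. Thus $\chi_t(x)=\chi_t(y)$ outside a set of measure at most $2N\delta$, which gives the claim.

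For the second, put $\Delta=\|\omega_x-\omega_y\|_1$. The gap $g_j(x)$ is the total $\omega_x$-mass of the orbits having an upper level set of size $j$. So $|g_j(x)-g_j(y)|\le\Delta$, and $J_t(x)=J_t(y)$ outside a set of measure at most $(N-1)\Delta$. Suppose that $J_t(x)=J_t(y)$, but that $\chi_t(y)$ is not in the orbit $\mathcal O$ of $\chi_t(x)$. Then $\mathcal O\neq\{0\}$. Moreover $\omega_y(\mathcal O)=0$, since $\chi_{t'}(y)\in\mathcal O$ would force $J_{t'}(y)=J_t(y)$, and hence $\chi_{t'}(y)=\chi_t(y)$. Such $t$ therefore form a set of measure at most $\Delta$.

It follows that for any $\theta>N\Delta$ there is $t\le\theta$ such that, after relabeling $y$, we have $\chi_t(x)=\chi_t(y)$. Compare the expansions \eqref{eq:layers} of $x$ and $y$. For $j\in J_t(x)$, the sets $S_j$ agree and the coefficients differ by at most $\Delta$. For the other $j$, both terms have all their entries in $[0,t]$. So $\|x-y\|_\infty\le|x_{(N)}-y_{(N)}|+N\theta$, and we let $\theta$ decrease to $N\Delta$.
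\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
We compress $\omega_x$ to polynomially many coordinates, compute the result by a network, and then project to $\RR^{3N}$.

\emph{Compression.} There are at most $N^N$ orbits of colorings. So a random $\FF_2$-linear map to $h=2N^2$ bits is, with positive probability, injective on the values of a complete invariant. Fix such a map and a prime $p\in[4Nh,8Nh]$. Read the $h$ bits attached to a coloring $\chi\ne0$ as the coefficients of a polynomial over $\FF_p$, and let $\varphi(\chi)\in\{0,1\}^{\FF_p\times\FF_p}$ be the indicator of its graph. Put $\varphi(0)=0$. The map $\varphi$ is constant on orbits, and has a Boolean circuit of size $n^{O(1)}\kappa(n)$. Each graph has $p$ points, and two distinct graphs share fewer than $h$. Among any $2N$ graphs, each therefore has at least $p/2$ points that lie on none of the others. Hence
\[
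\frac p2\|\omega_x-\omega_y\|_1\le\Big\|\sum_{\mathcal O}\big(\omega_x(\mathcal O)-\omega_y(\mathcal O)\big)\varphi(\mathcal O)\Big\|_1\le p\|\omega_x-\omega_y\|_1 .
\]
By Lemma~\ref{lem:measure}, the invariant map
\[
\Psi(x)=\Big(x_{(N)},\ \int_0^\infty\varphi(\chi_t(x))\,dt\Big)\in\RR^q,\qquad q=p^2+1,
\]
satisfies inequalities of the form required of $\Phi$.

\emph{The network.} Minima and maxima, and hence sorting, are computed by ReLU networks of polynomial size with weights $\pm1$. Sort the gaps as $\hat g_1\ge\dots\ge\hat g_{N-1}$, and put $\hat g_N=0$ and $\lambda_i=\hat g_i-\hat g_{i+1}$. The integral above equals $\sum_{i=1}^{N-1}\lambda_i\varphi(\chi^i)$, where $\chi^i=\chi_{\hat g_{i+1}}(x)$. Fix $i$. Let $\beta_{aj}=1$ if $g_j>\hat g_{i+1}$ and $a\in S_j(x)$, and let $\beta_{aj}=0$ otherwise, so that $\chi^i_a=\sum_j\beta_{aj}$. We have
\[
\lambda_i\beta_{aj}=\min\Big\{\lambda_i,\ \ReLU\big(\min\{x_a,x_{(j)}\}-x_{(j+1)}-\hat g_{i+1}\big)\Big\}.
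\]
Indeed, if $\beta_{aj}=1$, the argument of $\ReLU$ is $g_j-\hat g_{i+1}\ge\lambda_i$, and otherwise it is at most $0$. Now take a Boolean circuit that computes $\varphi(\chi^i)$ from the bits $\beta_{aj}$, and represent every bit by $0$ or $\lambda_i$. Conjunction, disjunction and negation become $\min$, $\max$ and $u\mapsto\lambda_i-u$. The resulting network outputs $\lambda_i\varphi(\chi^i)$, also when $\lambda_i=0$. So $\Psi$ has a network of size $n^{O(1)}\kappa(n)$.

\emph{Projection.} Once we fix an ordering of the coordinates and an ordering of the gaps, every $\chi^i$ with $\lambda_i>0$ is determined. So the image of $\Psi$ lies in at most $N^{2N}$ subspaces of dimension at most $N$. The differences $\Psi(x)-\Psi(y)$ thus lie in at most $N^{4N}$ subspaces of dimension at most $2N$.

Let $\Pi$ be a $3N\times q$ matrix with independent uniform entries in $[M]$, where $M=145N^4q^2$. A Euclidean unit vector $z$ has a coordinate of magnitude at least $q^{-1/2}$. Conditioning on the other columns of $\Pi$ shows that
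\[
\Pr\big[\|\Pi z\|_\infty<\tfrac12q^{-1/2}\big]\le M^{-3N}.
\]
Take a $1/(4Mq)$-net of the unit sphere of each subspace, with at most $(12Mq)^{2N}$ points. Since $N^{4N}(12Mq)^{2N}M^{-3N}<1$, some $\Pi$ satisfies $\|\Pi z\|_\infty\ge\frac12q^{-1/2}$ on all the nets. We always have $\|\Pi z\|_\infty\le M\sqrt q\,\|z\|_2$. It follows that $\|\Pi z\|_\infty\ge\frac14q^{-1/2}\|z\|_2$ on all the subspaces, and $\Phi=\Pi\Psi$ has the stated properties.
\end{proof}

\section{Discussion}

Under the LPN hypothesis, the bad set of \cite{BHCV24} cannot be removed by a better choice of polynomials: every efficiently computable family of polynomial invariants of polynomially bounded degree confuses some non-isomorphic weighted graphs, for all large $n$. Under the subexponential hypothesis there is a gap between $\exp(n^\delta)$ for such polynomials and $\exp((\log n)^{O(1)})$ for ReLU networks. This is a computational reason to prefer non-polynomial invariants, in addition to the usual reason of stability. The network of Theorem~\ref{thm:relu} simulates a canonization algorithm, and we do not propose it as a practical architecture.

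Our lower bounds have two limitations. The first is the bound on the degree. The problem in \cite{GIM20} is posed without one, and a circuit of polynomial size can have exponential degree. That case remains open, as does the companion problem in \cite{GIM20} on invariants that only define the null cone. The second is that the hypothesis is an average-case one, which enters through Lemma~\ref{lem:planted} alone.

\begin{RQ}
Does the superpolynomial bound of Theorem~\ref{thm:main} follow from $\mathsf{VP}\ne\mathsf{VNP}$, or from $\mathsf{NP}\not\subset\mathsf{P/poly}$?
\end{RQ}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:compute}]
Put $e=|\cE_k|$. We first find a prime $p>3^eD$ with $(skD)^{O(1)}$ bits, and a circuit over $\FF_p$ with at most $s$ gates whose output $\overline P$ has exactly the same monomials as $P$. There are at most $(D+1)^e$ such monomials. The \emph{weight} of an integer polynomial is the sum of the absolute values of its coefficients.

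\emph{Rational constants.} By induction over the gates, $P=P_0/d_0$, where $P_0$ has integer coefficients, and both its weight and the positive integer $d_0$ are at most $2^{2^{O(s)}}$. The product of $d_0$, the nonzero coefficients of $P_0$, and the denominators of the constants has at most $2^{O(s)}(D+1)^e$ prime factors. By Chebyshev's estimate, some prime $p>3^eD$ with $O(s+e\log(D+1))$ bits is not among them. We reduce the circuit modulo $p$.

\emph{Real constants.} We use the following theorem of B\"urgisser \cite[Theorem~4.1]{Bur00}. Assume GRH, and suppose that a system of integer polynomials in $q$ variables, of degree at most $d\ge q$ and weight at most $W$, has a complex zero. Then the number of primes $p\le x$ for which it has a zero over $\FF_p$ is at least
\[
\pi(x)/d^{O(q)}-\sqrt x\,\log(Wx),
\]
where $\pi$ is the prime counting function.

Replace the constants of the circuit by indeterminates $a=(a_1,a_2,\dots)$, at most $s$ in number. Its output becomes $\sum_\beta c_\beta(a)y^\beta$, where the $c_\beta\in\ZZ[a]$ have degree at most $2^s$ and weight at most $2^{2^s}$. Let $\mathcal M$ be the set of exponents of the monomials of $P$. With one more variable $a_0$, consider the system
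\[
c_\beta(a)=0\quad(\beta\notin\mathcal M),\qquad a_0\prod_{\beta\in\mathcal M}c_\beta(a)=1 .
\]
It has a real solution, and its parameters $q$, $\log d$ and $\log\log W$ are $(skD)^{O(1)}$. For a suitable $x$ with $\log x=(skD)^{O(1)}$, the count above exceeds $3^eD$. So the system has a solution modulo some prime $p$ with $3^eD<p\le x$. This solution supplies the constants of the required circuit.

\emph{Computing the order.} For each pair $S'\subset S$ with $\overline P|_S\ne0$, take the sum of the terms of $\overline P|_S$ of least degree in the variables from $S'$. This gives at most $3^e$ nonzero polynomials of degree at most $D$. Their product has degree less than $p$, so it is nonzero at some point $y^0\in\FF_p^{\cE_k}$. We hard-wire $p$, $y^0$ and the constants.

Given $S$ and $S'$, substitute $y_E=0$ for $E\notin S$, $y_E=y^0_E$ for $E\in S\setminus S'$, and $y_E=ty^0_E$ for $E\in S'$. Evaluate the circuit in $\FF_p[t]/(t^{D+1})$. If $P|_S=0$, the result is zero, and we output $0$. Otherwise, by the choice of $y^0$, the least power of $t$ that appears is $t^{\ord(S,S')}$. The whole computation uses $(skD)^{O(1)}$ Boolean gates.
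\end{proof}

\end{document}
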